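# Black-Box Predictor-Corrector Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce OBOE, a meta-algorithm that lets an arbitrary online learner profit from predicted gradients. Its Prediction Step moves the learner's proposal along the prediction, and its Correction Step returns a surrogate gradient to the learner. The main theorem of Cheng, Yan, Ratliff and Boots (2019) gives such a reduction for mirror descent and FTRL, against a fixed comparator. Ours holds for every base algorithm, norm, interval of rounds and comparator sequence. It requires no bound on gradients or errors, and it adds an overhead of the order of a single round's error. The surrogate gradients exceed the prediction errors in total size by a factor arbitrarily close to 2, plus a logarithmic slack on intervals that start late. We prove that both the factor and the order of the slack are optimal. In Euclidean space, a variant brings the factor arbitrarily close to 1, even in the Loewner order.

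## 1 Introduction

Interaction with the environment is the main expense of reinforcement learning (RL) and imitation learning (IL). A simulator or a replay buffer can forecast the next gradient cheaply, but a learner that trusts the forecast inherits its bias. Cheng et al. (2019) address this with PicCoLO, which turns an algorithm for adversarial online learning into one whose regret depends on the errors of the forecast.

Their theorem has two restrictions. The base algorithm must be mirror descent or Follow-the-Regularized-Leader (FTRL), because PicCoLO rearranges its internal operations. The guarantee also concerns one fixed comparator over the whole run. These restrictions matter for RL. As the same authors observe, sustained policy improvement calls for interval regret or dynamic regret, and the usual algorithms for those criteria are ensembles.

Cutkosky (2019a) removed the first restriction in Hilbert spaces. His reduction needs a known bound on the gradients and the predictions. Its guarantee is stated for the whole run and contains terms that grow with the horizon even when the predictions are exact. Optimistic dynamic and interval bounds on constrained domains have instead come from purpose-built algorithms (Zhao et al., 2024; Mhaisen and Iosifidis, 2025; Xie et al., 2026).

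In this paper, we remove both restrictions with OBOE (Optimism by Budgeting Observed Errors). It keeps a scalar *reserve*, which prediction errors fill and Prediction Steps drain. The reserve sets the step size without reference to the comparator, the interval, or the base algorithm's regret bound. One run of OBOE therefore transfers all of the base algorithm's gradient-norm guarantees at once (Theorem 1). A matrix version does the same for preconditioned methods (Theorem 2), and lower bounds show that the remaining losses are unavoidable (Theorem 4). As applications, we derive dynamic and interval regret bounds that need no knowledge of scale, smoothness or path length (Theorem 3).

## 2 Problem Definition

We wish to minimize the expected cost $J(\pi)$ of a policy in a Markov decision process. Policies are identified with parameters in a compact convex set $\Pi\subset\mathbb R^d$. We fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and a known bound $D>0$ on the diameter of $\Pi$. We write $d_\pi$ for the state distribution of $\pi$ and $A_\pi$ for its advantage function.

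An interval is a set of rounds $I=[s,t]=\{s,\dots,t\}$. A comparator sequence $u_s,\dots,u_t\in\Pi$ has path length $P_I=\sum_{n=s+1}^t\|u_n-u_{n-1}\|$.

## 3 IL and RL over Intervals of Rounds

### 3.1 From Performance to Regret

We recall the per-round losses used by Cheng et al. (2019). In IL, one chooses $l_n$ so that $J(\pi_n)-J(\pi^\star)\le C_{\pi^\star}l_n(\pi_n)$, where $\pi^\star$ is the expert. In RL, one takes $l_n(\pi)=\mathbb E_{d_{\pi_n}}\mathbb E_\pi[A_{\pi_{n-1}}]$, which satisfies $l_n(\pi_n)=J(\pi_n)-J(\pi_{n-1})$. In the RL case,

$$J(\pi_t)-J(\pi_{s-1})=\sum_{n\in I}l_n(u_n)+\sum_{n\in I}\big(l_n(\pi_n)-l_n(u_n)\big).$$

The first sum is the improvement offered by the comparators, and the second is the regret. No single policy keeps improving on the iterates forever, so we want to control the regret on every interval and against moving comparators.

### 3.2 Predictability

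In round $n$, the learner obtains a prediction $\hat g_n$, plays $\pi_n\in\Pi$, and observes a gradient $g_n$. In policy optimization, $g_n=\nabla\tilde l_n(\pi_n)$ for an unbiased sample $\tilde l_n$ of $l_n$. Our main theorems allow arbitrary vectors $g_n$ and $\hat g_n$, so weights on the rounds can be absorbed into them. Define

$$e_n=g_n-\hat g_n,\qquad \epsilon_n=\|e_n\|_*,\qquad E_I=\sum_{n\in I}\epsilon_n^2,\qquad G_n=\max_{m\le n}\epsilon_m,\quad G_0=0.$$

For convex losses, it suffices to bound the linearized regret

$$\mathrm{Regret}_I(u)=\sum_{n\in I}\langle g_n,\pi_n-u_n\rangle .$$

Theorem 1 of Cheng et al. (2019) states that, for a mirror descent or FTRL base algorithm and a fixed comparator,

$$\mathrm{Regret}_{[1,N]}(u)\le M_N+\sum_{n=1}^N\Big(\tfrac12\|e_n\|_{*,n}^2-\tfrac12\|\pi_n-\hat\pi_n\|_{n-1}^2\Big).\tag{1}$$

Here $M_N$ measures the regularization, $\|\cdot\|_n$ is the base algorithm's local norm, and $\hat\pi_n$ is the iterate before the Prediction Step.

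## 4 Black-Box Predictor-Corrector Learning

### 4.1 The OBOE Idea

Let the base algorithm propose $\hat\pi_n\in\Pi$. Given a convex penalty $\psi_n:\mathbb R^d\to\mathbb R$, we play

$$\pi_n\in\arg\min_{\pi\in\Pi}\ \langle\hat g_n,\pi\rangle+\psi_n(\hat\pi_n-\pi).\tag{2}$$

Put $\Delta_n=\hat\pi_n-\pi_n$ and $r_n=\|\Delta_n\|\le D$. By first-order optimality, there is a vector $p_n$ such that

$$p_n\in\partial\psi_n(\Delta_n),\qquad \langle\hat g_n-p_n,\pi_n-u\rangle\le0\quad\text{for all }u\in\Pi.\tag{3}$$

**Lemma 1.** *For every $u\in\Pi$,*

$$\langle g_n,\pi_n-u\rangle\le\langle e_n+p_n,\pi_n-u\rangle=\langle e_n+p_n,\hat\pi_n-u\rangle-\langle e_n+p_n,\Delta_n\rangle .$$

*Proof.* Write $g_n=(e_n+p_n)+(\hat g_n-p_n)$ and apply (3). ∎

Suppose we send $v_n=e_n+p_n$ to the base algorithm. Our regret is then at most its regret plus the *overhead* $-\langle v_n,\Delta_n\rangle$, which does not depend on the comparator.

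This already explains the form of (1). Assume the base algorithm announces a quadratic norm $\|\cdot\|_n$ along with $\hat\pi_n$ and has regret at most $M_N+\frac12\sum_n\|v_n\|_{*,n}^2$. With $\psi_n=\frac12\|\cdot\|_n^2$, expanding $e_n=v_n-p_n$ gives

$$\tfrac12\|v_n\|_{*,n}^2-\langle v_n,\Delta_n\rangle=\tfrac12\|e_n\|_{*,n}^2-\tfrac12\|\Delta_n\|_n^2 .$$

So (1) holds, in the announced norms, for any such algorithm.

An ensemble has no single local norm, since its effective step size depends on the comparator and the interval. We therefore need one penalty that controls both the overhead and the size of $p_n$ on all intervals.

### 4.2 The Meta Algorithm OBOE

#### 4.2.1 Base Algorithms

A base algorithm is any rule that outputs $\hat\pi_n\in\Pi$ and then receives a vector $v_n$. We write

$$\mathrm{Regret}^{\rm base}_I(u)=\sum_{n\in I}\langle v_n,\hat\pi_n-u_n\rangle,\qquad V_I=\sum_{n\in I}\|v_n\|_*^2 .$$

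#### 4.2.2 The Wrapped Algorithm

**Algorithm 1 (OBOE).** The inputs are a base algorithm, $D$, and $\gamma\in(0,1]$. Initialize the reserve at $z_1=0$. In round $n$:

1. Set the clipping level, the capacity of the reserve, and the unused fraction of that capacity:
$$B_n=(1+\gamma)G_{n-1},\qquad Z_n=B_n\sqrt{\frac{3n}{\gamma(n+1)}},\qquad \theta_n=1-\frac{z_n^2}{Z_n^2}.$$
If $B_n=0$, take $\theta_n=1$.

2. **Prediction Step.** Obtain $\hat\pi_n$ and $\hat g_n$. Compute $\pi_n$ and $p_n$ from (2) and (3), using
$$\psi_n(\Delta)=\int_0^{\|\Delta\|}\Lambda_n(r)\,dr,\qquad \Lambda_n(r)=\min\Big\{\frac{z_n\,r}{\sqrt2\,D\,\theta_n},\ B_n\Big\}.$$
Set $\lambda_n=\Lambda_n(r_n)$.

3. Play $\pi_n$ and observe $g_n$.

4. **Correction Step.** Clip the error to $\bar e_n=e_n\min\{1,G_{n-1}/\epsilon_n\}$, with $\bar e_n=0$ if $e_n=0$. Send $v_n=\bar e_n+p_n$ to the base algorithm. With $b_n=(1+\gamma)\|\bar e_n\|_*$, set
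$$z_{n+1}=\sqrt{z_n^2+\theta_n(b_n^2-\lambda_n^2)}.\tag{4}$$

Lemma 2 in Appendix B shows that these steps are well defined. A round uses one proximal problem and one call to the base algorithm. In the Euclidean norm, $p_n$ is the vector of length $\lambda_n$ along $\Delta_n$. In general, it is a dual solution of (2).

#### 4.2.3 Predictive Models

A predictive model is a map $\Phi_n$ that approximates $\nabla l_n$. Since $\hat\pi_n$ is available first, we may take $\hat g_n=\Phi_n(\hat\pi_n)$. If $\Phi_n$ is $L$-Lipschitz, then

$$\epsilon_n\le\xi_n+Lr_n,\tag{5}$$

where $\xi_n=\|g_n-\Phi_n(\pi_n)\|_*$ is the model's error at the policy actually played. We will obtain bounds in terms of $\xi_n$ without knowing $L$ and without solving a fixed-point problem.

### 4.3 Summary: Why Does OBOE Work?

Since $\|p_n\|_*=\lambda_n$, the overhead of a round is about $r_n(\epsilon_n-\lambda_n)$, and the surrogate gradient has size at most $\epsilon_n+\lambda_n$. We thus want $\lambda_n$ to track $\epsilon_n$, although it is chosen before $\epsilon_n$ is seen.

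Consider the simplified rule $\lambda_n=z_nr_n/D$ with $z_{n+1}^2=z_n^2+\epsilon_n^2-\lambda_n^2$. The reserve never becomes negative, so $\sum\lambda_n^2\le\sum\epsilon_n^2$. Cauchy–Schwarz gives $r_n(\epsilon_n-\lambda_n)\le D(z_{n+1}-z_n)$, so the overhead telescopes. The rule differs from the usual adaptive step size in the subtracted term $\lambda_n^2$, which lets the step size grow again.

The factor $\theta_n$ in (4) makes the reserve saturate. Saturation caps the overhead and limits how much a noisy past can affect a quiet interval.

## 5 Theoretical Analysis

We first show that OBOE transfers the guarantees of its base algorithm. We then show that the price of the transfer is optimal.

### 5.1 Convergence Properties

The following is our main result. It is proved in Appendix B.

**Theorem 1.** *For every norm, base algorithm and sequence $(\hat g_n,g_n)$, OBOE satisfies $\|v_n\|_*\le3G_{n-1}$ in every round. Moreover, for every interval $I=[s,t]$ and all $u_s,\dots,u_t\in\Pi$,*

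$$\mathrm{Regret}_I(u)\le\mathrm{Regret}^{\rm base}_I(u)+\frac{7DG_t}{\sqrt\gamma}-\gamma\sum_{n\in I}\epsilon_n\|\pi_n-\hat\pi_n\|,\tag{6}$$

$$\sqrt{V_I}\le(2+3\gamma)\sqrt{E_I}+6\,G_{s-1}\sqrt{\frac{\log s}{\gamma}}.\tag{7}$$

We call the last term of (7) the *slack*. It is zero when $s=1$. So a base guarantee $\alpha(u)\sqrt{V_{[1,N]}}$, for any nonnegative function $\alpha$ of the comparator sequence, becomes

$$(2+3\gamma)\,\alpha(u)\sqrt{E_{[1,N]}}+7DG_N/\sqrt\gamma .$$

This bound is zero under exact predictions and does not involve the size of the gradients. The negative term in (6) plays the role of the negative term in (1).

Preconditioned methods have bounds that depend on the matrix $\sum_n v_nv_n^\top$. A different penalty in (2) controls this entire matrix (Appendix C).

**Theorem 2.** *Let the norm be Euclidean, let $\gamma\in(0,\frac14]$, and suppose $\epsilon_n\le G$ for a known $G>0$. There are explicit penalties $\psi_n$ for which the feedback $v_n=e_n+p_n$ has the following properties. For every base algorithm, $\|v_n\|\le3G$, and for every interval $I=[s,t]$ and comparator sequence,*

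$$\mathrm{Regret}_I(u)\le\mathrm{Regret}_I^{\rm base}(u)+\frac{26}{\gamma}DG\log(5s^2),$$

$$V_I\le(1+6\gamma)E_I+\frac{52}{\gamma}G^2\log(5s^2),$$

$$\sum_{n\in I}v_nv_n^\top\preceq(1+6\gamma)\sum_{n\in I}e_ne_n^\top+\frac{52}{\gamma}G^2\log(5ds^2)\,\mathrm{Id}.$$

For example, diagonal AdaGrad has a bound of the form $\alpha\sum_i(\sum_nv_{n,i}^2)^{1/2}$ (Duchi et al., 2011). Theorem 2 turns it into $(1+3\gamma)\alpha\sum_i(\sum_ne_{n,i}^2)^{1/2}$, plus a term independent of $N$. The full-matrix bound transfers in the same way.

Next we apply Theorem 1 to two base algorithms that make no use of predictions (Appendix D).

**Theorem 3.** *Let the norm be Euclidean and let $N\ge2$. Suppose (5) holds for some numbers $\xi_n\ge0$ and $L\ge0$. Put $\Xi_I=\sum_{n\in I}\xi_n^2$ and $\bar\xi_t=\max_{n\le t}\xi_n$. Each guarantee below is attained by OBOE with $\gamma=1$ and a suitable base algorithm. Only $D$ and $N$ need to be known, and the implied constants are absolute.*

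*(a) For every comparator sequence, with $Q=D^2+DP_{[1,N]}$,*

$$\mathrm{Regret}_{[1,N]}(u)\le O\Big(\sqrt{Q\,\Xi_{[1,N]}}+LQ\Big).$$

*(b) For every $I=[s,t]\subseteq[1,N]$ and every comparator sequence, with $Q_I=D^2\log N+DP_I$,*

$$\mathrm{Regret}_I(u)\le O\Big(\sqrt{Q_I\,(\Xi_I+\bar\xi_t^{\,2}\log N)}+LQ_I\Big).$$

The choice $\xi_n=\epsilon_n$, $L=0$ is always valid. Part (a) then gives $O\big(\sqrt{(D^2+DP_{[1,N]})E_{[1,N]}}\big)$ with no additive term.

**Corollary 1.** *Suppose the norm is Euclidean, each $\tilde l_n$ is convex, and each $\Phi_n$ is $L$-Lipschitz. Suppose also that*

$$\mathbb E\|g_n-\nabla l_n(\pi_n)\|^2\le\sigma_g^2,\quad \mathbb E\|\hat g_n-\Phi_n(\hat\pi_n)\|^2\le\sigma_{\hat g}^2,\quad \mathbb E\|\nabla l_n(\pi_n)-\Phi_n(\pi_n)\|^2\le E_\Phi .$$

*Fix $k\ge0$, let $w_n=n^k$, and run the algorithm of Theorem 3(a) on $w_n\hat g_n$ and $w_ng_n$. For every $P\ge0$, with $Q=D^2+DP$,*

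$$\mathbb E\sup_{u:\,P_{[1,N]}\le P}\frac{\sum_nw_n\big(\tilde l_n(\pi_n)-\tilde l_n(u_n)\big)}{\sum_nw_n}\le(k+1)\,O\bigg(\sqrt{\frac{Q(\sigma_g^2+\sigma_{\hat g}^2+E_\Phi)}{N}}+\frac{LQ}{N}\bigg).$$

Theorem 2 of Cheng et al. (2019) treats the case $P=0$, with a term of order $D/\sqrt N$ that remains for a perfect model. Here the comparator may move, and an exact model without noise gives the rate $1/N$.

### 5.2 Lower Bounds

A *reduction* is any deterministic rule that sees $\hat\pi_n$ and $\hat g_n$, plays $\pi_n\in\Pi$, sees $g_n$, and emits $v_n$. Its overhead in round $n$ is

$$o_n=\max_{u\in\Pi}\ \big[\langle g_n,\pi_n-u\rangle-\langle v_n,\hat\pi_n-u\rangle\big].$$

For $K,C\ge0$, call the reduction *$(K,C,R)$-valid at horizon $N$* if, for every base algorithm and every sequence with $\epsilon_n\le1$,

$$\sum_{n=1}^No_n\le R\qquad\text{and}\qquad\sqrt{V_I}\le K\sqrt{E_I}+C\quad\text{for all }I\subseteq[1,N].$$

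By Theorem 1, OBOE is valid with $K=2+3\gamma$, $C=6\sqrt{\log N/\gamma}$ and $R=7D/\sqrt\gamma$. The next result is proved in Appendix E.

**Theorem 4.** *Every $(K,C,R)$-valid reduction satisfies the following.*

*(a) On the unit ball of $\ell_1^d$ with $d\ge2$, we have $R+C\sqrt N\ge(2-2/d-K)N$. On $[-1,1]$, we have $R+C\sqrt N\ge(1-K)N$.*

*(b) On $[0,1]$, whatever $K$ is, $R\ge\lfloor N/m\rfloor\,3^{1-m}/16$, where $m=\lfloor16C^2\rfloor+1$.*

By (a), the constant 2 in Theorem 1 and the constant 1 in Theorem 2 cannot be lowered. By (b), a slack of order $\sqrt{\log N}$ is necessary even if the overhead may be as large as $N^{0.99}$. These bounds concern reductions that work for every base algorithm. They do not restrict a method designed for one particular criterion.

### 5.3 Comparison

Table 1 compares the reductions. The closest earlier result is the constrained reduction of Cutkosky (2019a). Theorem 1 extends it to all norms and intervals, drops the known gradient bound, and removes the dependence on the horizon. Theorem 2 also nearly halves its leading constant. Cutkosky's reduction has two features that ours lack: it covers unbounded domains, and it is never much worse than ignoring the predictions.

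**Table 1.** Reductions on a constrained domain. For the black-box rows, the last column assumes a base bound $\alpha\sqrt{V}$ on $[1,N]$. The constant $\bar G$ is a known bound on both $g_n$ and $\hat g_n$.

| Reduction | Base algorithm | Norm | Scope | Bound on $[1,N]$ |
|---|---|---|---|---|
| PicCoLO | mirror descent, FTRL | any | whole run | (1) |
| Cutkosky (2019a) | any | Hilbert | whole run | $2\alpha\sqrt E+O(\alpha\bar G\sqrt{\log N})$ |
| Theorem 1 | any | any | all intervals | $(2+3\gamma)\alpha\sqrt E+7DG_N/\sqrt\gamma$ |
| Theorem 2 | any | Euclidean, with matrix bounds | all intervals | $(1+3\gamma)\alpha\sqrt E+O((\alpha+D)G/\gamma)$ |

We next consider dynamic regret. Zhao et al. (2024) obtain $O(\sqrt{(1+P)(1+P+E)})$, which does not vanish with $E$. Mhaisen and Iosifidis (2025) obtain $O((1+P)\sqrt E)$ when $P$ is unknown and $O(\sqrt{(1+P)E})$ when it is known. Theorem 3(a) attains the latter bound for all $P$ at once.

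For interval regret with $L$-smooth convex losses and bounded exact gradients, take $\Phi_n=\nabla l_{n-1}$ with $l_0=0$. Then $\Xi_I$ is at most the gradient variation $\mathrm{Var}_I=\sum_{n\in I}\sup_\pi\|\nabla l_n(\pi)-\nabla l_{n-1}(\pi)\|^2$. Suppressing problem constants, Theorem 3(b) gives $O(\sqrt{\mathrm{Var}_I\log N}+\log N)$ against a fixed comparator. Xie et al. (2026) prove

$$O\Big(\min\Big\{\sqrt{\min\{\mathrm{Var}_I,F_I\}\log F_I\log F_{[1,N]}},\ \sqrt{|I|\log N}\Big\}\Big),$$

where $F_I$ is the best cumulative loss on $I$. When $F_I$ is polynomial in $N$, our gradient-variation term is smaller by a factor of $\sqrt{\log N}$. Their method uses one gradient query per round where this choice of $\Phi_n$ uses two, and it also adapts to small losses.

We do not claim that the rates of Theorem 3 are out of reach of purpose-built ensembles. Theorem 1 yields them without any optimistic analysis of the ensemble.

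## 6 Conclusion

Predicted gradients can be added to any online learner on a bounded domain without access to its internals. The resulting guarantee holds on every interval and against every comparator sequence, with an optimal leading factor and a slack of optimal order.

Our study is theoretical, and we report no experiments. The policy guarantee assumes convex losses, as does that of PicCoLO. The reduction also does not transfer swap regret, whose comparators depend on the point actually played. Whether a reduction of this kind exists for swap regret is a question we leave open.

## A Relationship between OBOE and Existing Algorithms

The vector $e_n+p_n$ is the true gradient plus a normal vector of $\Pi$ at $\pi_n$. For a quadratic penalty, it is the update direction of Tseng (2000) and of Solodov and Svaiter (1999). Normal vectors also appear in the surrogate gradients of Cutkosky and Orabona (2018) and in the pruning of Mhaisen and Iosifidis (2025). Shifting a black-box learner's output along the prediction, with a learned step size, is the idea of Cutkosky (2019a).

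The clipping in the Correction Step is from Cutkosky (2019b). The reserve resembles a virtual queue (Neely, 2010). To our knowledge, the recursion (4), its analysis and the lower bounds are new.

Appendix C combines matrix exponentiated updates (Tsuda et al., 2005) with fixed share (Herbster and Warmuth, 1998). Cancelling smoothness terms against a negative term, as we do in Appendix D, follows Rakhlin and Sridharan (2013) and Bach and Levy (2019).

Several other results are complementary to ours. Zhao et al. (2026) refine Cutkosky's reduction for unconstrained problems. They, and Yu and Zhao (2026), also convert algorithms that are already optimistic into gradient-variation algorithms. Chen et al. (2021) obtain optimistic interval bounds for experts with a specially designed mirror descent. Martínez-Rubio and Orabona (2026) give an unconstrained optimistic learner that needs bounds only on the errors.

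## B Regret Analysis of OBOE

The function $\Lambda_n$ is continuous and nondecreasing, with $\Lambda_n(0)=0$. Hence $\psi_n$ is convex, and the chain rule for subgradients gives

$$\|p_n\|_*=\lambda_n,\qquad\langle p_n,\Delta_n\rangle=\lambda_nr_n.\tag{8}$$

Both $\lambda_n$ and $b_n$ lie in $[0,B_n]$. The rounds with $B_n=0$ form an initial segment that contains round 1. In those rounds $\lambda_n=b_n=z_n=z_{n+1}=0$ and $\theta_n=\theta_{n+1}=1$.

### B.1 The Reserve Pays for the Overhead

**Lemma 2.** *In every round, $n^{-2}\le\theta_n\le1$, the radicand in (4) is nonnegative, $z_{n+1}\le Z_n$, and*

$$r_n(b_n-\lambda_n)\le\sqrt2\,D\,(z_{n+1}-z_n).\tag{9}$$

*Proof.* All claims are immediate when $B_n=0$. Suppose $B_n>0$, and assume inductively that $n^{-2}\le\theta_n\le1$. Since $n\ge2$, we have $Z_n^2\ge2B_n^2/\gamma$.

We first treat the radicand and (9). If $z_n=0$, then $\theta_n=1$, $\lambda_n=0$ and $z_{n+1}=b_n$, so both claims hold. Otherwise put $\rho=\sqrt{\theta_n}\,\lambda_n/z_n$. We check that $\rho\le1$.

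- If $\theta_n\ge\frac12$, then $r_n\le D$ gives $\lambda_n\le z_n/(\sqrt2\,\theta_n)$, so $\rho^2\le1/(2\theta_n)\le1$.
- If $\theta_n<\frac12$, then $z_n^2>Z_n^2/2\ge B_n^2\ge\lambda_n^2$, so again $\rho\le1$.

The radicand therefore equals $z_n^2(1-\rho^2)+\theta_nb_n^2\ge0$, and $z_{n+1}$ is the Euclidean length of $(z_n\sqrt{1-\rho^2},\sqrt{\theta_n}\,b_n)$. Taking the inner product with the unit vector $(\sqrt{1-\rho^2},\rho)$ yields

$$z_{n+1}\ge z_n(1-\rho^2)+\rho\sqrt{\theta_n}\,b_n=z_n+\frac{\theta_n\lambda_n}{z_n}(b_n-\lambda_n).$$

If $\lambda_n<B_n$, then $\theta_n\lambda_n/z_n=r_n/(\sqrt2D)$, and (9) follows. If $\lambda_n=B_n$, then $\theta_n\lambda_n/z_n\le r_n/(\sqrt2D)$ and $b_n-\lambda_n\le0$, so (9) follows again.

For the remaining claims, set $x_n=(\lambda_n^2-b_n^2)/Z_n^2$. Then $|x_n|\le\gamma/2$, and (4) gives

$$1-z_{n+1}^2/Z_n^2=\theta_n(1+x_n)>0.\tag{10}$$

Thus $z_{n+1}<Z_n$. Since $B_{n+1}\ge B_n$,

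$$\theta_{n+1}\ge1-\frac{Z_n^2}{Z_{n+1}^2}\ge1-\frac{n(n+2)}{(n+1)^2}=\frac1{(n+1)^2}.$$

This completes the induction. ∎

### B.2 The Errors Pay for the Reserve

**Lemma 3.** *For every $I=[s,t]$,*

$$\sum_{n\in I}\lambda_n^2\le(1+\gamma)^4E_I+\frac{36}{\gamma}G_{s-1}^2\log s .$$

*Proof.* Let $U_n=-Z_n^2\log\theta_n$. By Lemma 2,

$$0\le U_n\le2Z_n^2\log n\le\frac{24}\gamma G_{n-1}^2\log n .$$

Suppose $B_n>0$. For $0\le a<y$, the quantity $-y\log(1-a/y)=\sum_{j\ge1}a^j/(jy^{j-1})$ is nonincreasing in $y$. Since $Z_{n+1}\ge Z_n$, equation (10) gives

$$U_{n+1}\le-Z_n^2\log\big(1-z_{n+1}^2/Z_n^2\big)=U_n-Z_n^2\log(1+x_n).$$

Using $\log(1+x)\ge x/(1+x)$ and $|x_n|\le\gamma/2$, we obtain

$$U_n-U_{n+1}\ge\frac{\lambda_n^2}{1+\gamma/2}-\frac{b_n^2}{1-\gamma/2}.$$

This also holds when $B_n=0$, because every term is then zero. Summing over $I$ gives

$$\sum_{n\in I}\lambda_n^2\le\frac{2+\gamma}{2-\gamma}\sum_{n\in I}b_n^2+\frac32U_s .$$

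The claim follows from $b_n\le(1+\gamma)\epsilon_n$ and $\frac{2+\gamma}{2-\gamma}\le1+2\gamma\le(1+\gamma)^2$. ∎

### B.3 Proof of Theorem 1

By (8), $\|v_n\|_*\le\|\bar e_n\|_*+\lambda_n$. This is at most $3G_{n-1}$, and it is also at most $\epsilon_n+\lambda_n$. Minkowski's inequality, Lemma 3 and $(1+\gamma)^2\le1+3\gamma$ now give (7).

For (6), let $\delta_n=G_n-G_{n-1}$. The definition of clipping gives $\|e_n-\bar e_n\|_*=\epsilon_n-\|\bar e_n\|_*=\delta_n$. By Lemma 1 and (8),

$$\begin{aligned}
\langle g_n,\pi_n-u_n\rangle&\le\langle v_n,\hat\pi_n-u_n\rangle-\langle v_n,\Delta_n\rangle+\langle e_n-\bar e_n,\pi_n-u_n\rangle\\
&\le\langle v_n,\hat\pi_n-u_n\rangle+r_n(\|\bar e_n\|_*-\lambda_n)+D\delta_n\\
&\le\langle v_n,\hat\pi_n-u_n\rangle+r_n(b_n-\lambda_n)-\gamma r_n\epsilon_n+(1+\gamma)D\delta_n .
\end{aligned}$$

The last step uses $\|\bar e_n\|_*=b_n-\gamma\epsilon_n+\gamma\delta_n$ and $r_n\le D$.

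Sum over $I$. By Lemma 2, the terms $r_n(b_n-\lambda_n)$ total at most $\sqrt2\,DZ_t\le2\sqrt{6/\gamma}\,DG_t$. The terms with $\delta_n$ total at most $2DG_t$. Since $2\sqrt6+2<7$, inequality (6) follows. ∎

## C A Matrix Variation of OBOE

We prove Theorem 2. After rescaling decisions and gradients, we may assume $D=G=1$.

### C.1 The Algorithm

Let $\beta=\gamma/26$. We maintain positive scalars $\omega_n,\omega_n'$ and a positive definite matrix $W_n$, starting from $\omega_1=\omega_1'=1$ and $W_1=\mathrm{Id}/d$. The Prediction Step is (2) with

$$\psi_n(\Delta)=\max_{\|p\|\le2}\ \langle p,\Delta\rangle-\tfrac12p^\top T_np,\qquad T_n=\frac{2(W_n+\omega_n'\mathrm{Id})}{\omega_n}.$$

The Correction Step sends $v_n=e_n+p_n$ and computes

$$a_n=-\langle v_n,\Delta_n\rangle,\qquad S_n=v_nv_n^\top+p_np_n^\top,\qquad X_n=(1-2\gamma)S_n-(1+\gamma)e_ne_n^\top .$$

With $\mu_n=(n+1)^{-2}$, it then updates

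$$\omega_{n+1}=\omega_n\exp(\beta a_n)+\mu_n,\qquad \omega'_{n+1}=\omega'_n\exp(\beta\operatorname{tr}X_n)+\mu_n,$$

$$W_{n+1}=\exp(\log W_n+\beta X_n)+\mu_n\mathrm{Id}/d .$$

### C.2 Proof of Theorem 2

We use two standard facts (Bhatia, 1997). The Golden–Thompson inequality states that $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$ for symmetric $X,Y$. The logarithm is operator monotone: $X\succeq Y\succ0$ implies $\log X\succeq\log Y$.

**One round.** We drop the index $n$. The subgradient $p$ is the unique maximizer in the definition of $\psi(\Delta)$. Hence $\|p\|\le2$ and $\|v\|\le3$. Moreover, $\Delta=\tilde Tp$ with $\tilde T=T+\nu\,\mathrm{Id}$, where $\nu\ge0$ and $\nu=0$ unless $\|p\|=2$.

Since $a=-v^\top\tilde Tp$ and $e=v-p$, we have

$$2a=\operatorname{tr}\big(\tilde T(ee^\top-S)\big),\qquad 2|a|\le\operatorname{tr}(\tilde TS).$$

Let $Y=(1-\gamma)S-ee^\top=X+\gamma(S+ee^\top)$. Then $2(a+\gamma|a|)\le-\operatorname{tr}(\tilde TY)$. If $\nu>0$, then $\operatorname{tr}Y\ge4(1-\gamma)-1>0$. So the inequality remains true with $T$ in place of $\tilde T$. Multiplying by $\omega/2$ gives

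$$\omega\,(a+\gamma|a|)+\omega'\operatorname{tr}Y+\operatorname{tr}(WY)\le0.\tag{11}$$

**The total weight is bounded.** We have $|a|\le3$, and each of $\operatorname{tr}S$, $\|X\|_{\rm op}$ and $|\operatorname{tr}X|$ is at most 13. Symmetric matrices satisfy $(X_1-X_2)^2\preceq2X_1^2+2X_2^2$. This inequality and its scalar case give

$$X^2\preceq26(S+ee^\top),\qquad(\operatorname{tr}X)^2\le26\operatorname{tr}(S+ee^\top).$$

Since $13\beta\le1$ and $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that

$$\exp(\beta a)\le1+\beta(a+\gamma|a|),\quad \exp(\beta\operatorname{tr}X)\le1+\beta\operatorname{tr}Y,\quad\exp(\beta X)\preceq\mathrm{Id}+\beta Y.$$

By Golden–Thompson and (11), the total $\omega_n+\omega_n'+\operatorname{tr}W_n$ increases by at most $3\mu_n$ in round $n$. It therefore never exceeds $3\sum_{j\ge1}j^{-2}<5$.

**Intervals.** Operator monotonicity gives $\log W_{n+1}\succeq\log W_n+\beta X_n$. We also have $W_s\succeq\mathrm{Id}/(ds^2)$ and $W_{t+1}\preceq5\,\mathrm{Id}$. Summing over $I$ yields

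$$\beta\sum_{n\in I}X_n\preceq\log(5ds^2)\,\mathrm{Id}.$$

The same argument for the scalar weights bounds both $\beta\sum_{n\in I}a_n$ and $\beta\sum_{n\in I}\operatorname{tr}X_n$ by $\log(5s^2)$.

The regret bound now follows from Lemma 1. The other two bounds follow from $v_nv_n^\top\preceq S_n$, because $\frac1{1-2\gamma}\le2$ and $\frac{1+\gamma}{1-2\gamma}\le1+6\gamma$ for $\gamma\le\frac14$. ∎

## D Policy Optimization Analysis of OBOE

### D.1 Two Base Algorithms

The algorithms below are assembled from known parts: grids of step sizes (Zhang et al., 2018), Prod with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), and fixed share. Cutkosky (2020) proves similar bounds up to logarithmic factors. We include proofs because we need the exact dependence on scale and on $N$.

Consider projected gradient descent $y_n$ on an interval $I=[s,t]$, with nonincreasing step sizes $\eta_n$. It satisfies (cf. Zinkevich, 2003)

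$$\sum_{n\in I}\langle v_n,y_n-u_n\rangle\le\frac{D^2+2DP_I}{2\eta_t}+\frac12\sum_{n\in I}\eta_n\|v_n\|^2.\tag{12}$$

To see this, start from

$$2\eta_n\langle v_n,y_n-u_n\rangle\le\|y_n-u_n\|^2-\|y_{n+1}-u_n\|^2+\eta_n^2\|v_n\|^2 .$$

Then use $\|y_{n+1}-u_{n+1}\|^2-\|y_{n+1}-u_n\|^2\le2D\|u_{n+1}-u_n\|$ and sum by parts.

**Lemma 4.** *Let the norm be Euclidean and let $N\ge2$.*

*(a) There is a base algorithm with $\mathrm{Regret}^{\rm base}_{[1,N]}(u)\le O\big(\sqrt{QV_{[1,N]}}\big)$ for all $u$.*

*(b) Suppose a nondecreasing bound $\Gamma_n\ge\|v_n\|$ is revealed before each round. There is a base algorithm with $\mathrm{Regret}^{\rm base}_I(u)\le O\big(\sqrt{Q_I(V_I+\Gamma_t^2\log N)}\big)$ for all $I=[s,t]\subseteq[1,N]$ and all $u$.*

*Proof of (a).* Write $V=V_{[1,N]}$ and $P=P_{[1,N]}$. For $0\le j\le\bar j=\lceil\log_2N\rceil$, let $y^j$ be gradient descent with $\eta_n=2^jD/\sqrt{V_{[1,n]}}$, skipping the initial rounds in which $V_{[1,n]}=0$. We have $\sum_n\|v_n\|^2/\sqrt{V_{[1,n]}}\le2\sqrt V$. So by (12), the regret of $y^j$ is at most

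$$\big(2^{-j-1}(D+2P)+2^jD\big)\sqrt V .$$

Combine these learners in a chain. Set $x^{\bar j}=y^{\bar j}$ and $x^j=q^jy^j+(1-q^j)x^{j+1}$ for $j<\bar j$, and output $x^0$. Each $q^j\in[0,1]$ is learned by the same adaptive gradient descent, with multiplier 1 and diameter 1, on the gradients $\langle v_n,y_n^j-x_n^{j+1}\rangle$.

These gradients have size at most $D\|v_n\|$, so $x^j$ loses at most $\frac32D\sqrt V$ to either of its inputs. Hence $x^0$ loses at most $\frac32(j+1)D\sqrt V\le\frac32\,2^jD\sqrt V$ to $y^j$. Choose the least $j$ with $2^j\ge\sqrt{1+P/D}$. It lies in the grid because $1+P/D\le N$, and it gives the claimed bound.

*Proof of (b).* While $\Gamma_n=0$, output any point. Otherwise, call a pair $(\sigma,\tau)$ of integer powers of two *active* if

$$2\Gamma_n\le\sigma\le4N^2\Gamma_n,\qquad\Gamma_n/N\le\tau\le2N^2\Gamma_n .$$

There are $O(\log^2N)$ active pairs. Each $\tau$ is active on consecutive rounds, during which we run gradient descent $y^\tau$ with step size $D/\tau$. Each pair has a weight $q_{\sigma\tau}$, initially zero. In each round, add 1 to every active weight and output

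$$\hat\pi_n=\frac{\sum_{\rm active}(q_{\sigma\tau}/\sigma)\,y_n^\tau}{\sum_{\rm active}q_{\sigma\tau}/\sigma}.$$

Then multiply every active weight by $1+\langle v_n,\hat\pi_n-y_n^\tau\rangle/(D\sigma)$, a factor in $[\frac12,\frac32]$. By the choice of $\hat\pi_n$, this multiplication preserves the total weight. The total is therefore always $O(N\log^2N)$.

Fix $I=[s,t]$ with $\Gamma_t>0$, the other case being trivial. The rounds with $\Gamma_n<\Gamma_t/N$ contribute at most $D\Gamma_t$ to the regret. The remaining rounds form a subinterval $I'$. Let $\sigma$ and $\tau$ be the least powers of two that are at least

$$\sigma^*=2\Gamma_t+\sqrt{V_I/\log N}\qquad\text{and}\qquad\tau^*=\sqrt{\frac{V_I+\Gamma_t^2}{1+P_I/D}},$$

respectively. We have $\sigma^*\in[2\Gamma_t,2N\Gamma_t]$ and $\tau^*\in[\Gamma_t/N,N\Gamma_t]$, so this pair is active throughout $I'$.

Its weight is at least 1 when it is first used in $I'$, and it is $O(N\log^2N)$ at the end. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

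$$\sum_{n\in I'}\langle v_n,\hat\pi_n-y_n^\tau\rangle\le O(D\sigma\log N)+\frac{DV_I}\sigma=O\big(D\sqrt{V_I\log N}+D\Gamma_t\log N\big).$$

By (12), the regret of $y^\tau$ on $I'$ is $O\big(\sqrt{(D^2+DP_I)(V_I+\Gamma_t^2)}\big)$. Adding the three contributions proves the claim. ∎

### D.2 Proof of Theorem 3

Let $H_I=\sum_{n\in I}\epsilon_nr_n$. By (5),

$$\epsilon_n^2\le\epsilon_n\xi_n+L\epsilon_nr_n\le\tfrac12\epsilon_n^2+\tfrac12\xi_n^2+L\epsilon_nr_n .$$

Thus $E_I\le\Xi_I+2LH_I$. For every $\alpha\ge0$, it follows that

$$\alpha\sqrt{E_I}-H_I\le\alpha\sqrt{\Xi_I}+\alpha\sqrt{2LH_I}-H_I\le\alpha\sqrt{\Xi_I}+\tfrac12\alpha^2L.\tag{13}$$

For (a), take $I=[1,N]$. Theorem 1, Lemma 4(a) and $G_N\le\sqrt{E_I}$ bound the regret by $\alpha\sqrt{E_I}-H_I$ with $\alpha=O(\sqrt Q)$. Now apply (13).

For (b), use Lemma 4(b) with $\Gamma_n=3G_{n-1}$, which is known before round $n$. Theorem 1 bounds the regret by

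$$\alpha\big(\sqrt{E_I}+G_t\sqrt{\log N}\big)-H_I,\qquad\alpha=O(\sqrt{Q_I}).$$

Apply (13), together with $G_t\le\bar\xi_t+LD$ and $D\sqrt{\log N}\le\sqrt{Q_I}$. ∎

### D.3 Proof of Corollary 1

Let

$$\zeta_n=\|g_n-\nabla l_n(\pi_n)\|+\|\nabla l_n(\pi_n)-\Phi_n(\pi_n)\|+\|\Phi_n(\hat\pi_n)-\hat g_n\| .$$

Then $\mathbb E\zeta_n^2\le3(\sigma_g^2+E_\Phi+\sigma_{\hat g}^2)$. The weighted errors satisfy (5) with $\xi_n=w_N\zeta_n$ and with $w_NL$ in place of $L$. By convexity, Theorem 3(a) bounds the numerator on every sample path and for all comparator sequences at once. Jensen's inequality and $w_N/\sum_nw_n\le(k+1)/N$ complete the proof. ∎

## E Proof of Theorem 4

A base algorithm may ignore its feedback, and the reduction is deterministic. Hence any proposals $\hat\pi_n$ that we construct adaptively are the output of some base algorithm.

### E.1 The Leading Factor

On the unit ball of $\ell_1^d$, take $\hat\pi_n=0$ and $\hat g_n=(1-2/d)\mathbf 1$. Let $\chi_n$ be independent, uniformly random standard basis vectors, and put $g_n=2\chi_n-(2/d)\mathbf 1$. Then

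$$\|e_n\|_\infty=\|2\chi_n-\mathbf 1\|_\infty=1,\qquad\mathbb Eg_n=0,\qquad\|g_n\|_\infty=2-2/d .$$

The overhead satisfies

$$o_n=\langle g_n,\pi_n\rangle+\|g_n-v_n\|_\infty\ge\langle g_n,\pi_n\rangle+2-2/d-\|v_n\|_\infty .$$

The first term has mean zero, because $\pi_n$ is chosen before $g_n$. Cauchy–Schwarz and validity give $\sum_n\|v_n\|_\infty\le KN+C\sqrt N$. Summing and taking expectations proves the first claim of (a).

For the second claim, repeat the argument on $[-1,1]$ with $\hat g_n=0$ and independent uniform signs $g_n$.

### E.2 The Slack

We construct episodes of at most $m$ rounds. In step $j$ of an episode, set $\hat\pi_n=y_j:=3^{j-m}$ and $\hat g_n=\frac12$. After the reduction plays $\pi_n$, there are three cases.

1. If $\pi_n<\frac34y_j$, set $g_n=-\frac12$ and end the episode. The choice $u=y_j$ gives $o_n\ge y_j/8$.
2. Otherwise set $g_n=\frac12$. If the reduction emits $v_n\le\frac14$, end the episode. The choice $u=0$ gives $o_n\ge\frac38y_j-\frac14y_j=y_j/8$.
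3. In the remaining case, $g_n=\frac12$ and $v_n>\frac14$, and we continue to step $j+1$. The choice $u=y_j$ gives $o_n\ge-y_j/8$.

In every case $|e_n|\le1$. The third case cannot occur $m$ times in a row, since those rounds would form an interval with $E_I=0$ and $V_I>m/16>C^2$.

So each episode ends at some step $j\le m$, and its total overhead is at least

$$\frac18\Big(y_j-\sum_{i<j}y_i\Big)\ge\frac{y_j}{16}\ge\frac{3^{1-m}}{16}.$$

Run $\lfloor N/m\rfloor$ episodes. Fill any remaining rounds with $g_n=\hat g_n=0$, for which the choice $u=\hat\pi_n$ gives $o_n\ge0$. Summing the overheads proves (b). ∎
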